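\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Slowing down against an unknown gambler on cycles and paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On every turn, a gambler appears at a vertex of a graph drawn from a fixed distribution. A cop who does not know the distribution walks along the edges. How many turns does she need, on average, to meet him?

The accepted answer for the $n$-vertex cycle is approximately $1.082n$. We show that this value is too large: for large $n$ the answer is between $1.07n$ and $1.079n$, whether or not the gambler sees where the cop starts. For long paths with a visible start, we narrow the known range of $1.082n$ to $1.313n$ down to $1.13n$ to $1.144n$. For paths with a hidden start, we prove that the answer is asymptotic to $\frac{e+1}{2(e-1)}n$.
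\end{abstract}

\section{Introduction}

The game of cop versus gambler was introduced by Komarov and Winkler \cite{KW} as a model for anti-incursion programs. A cop chooses a starting vertex in a connected $n$-vertex graph $G$, and a gambler chooses a probability distribution $p$ on the vertices. On each turn the cop stays put or moves along an edge, while the gambler appears at an independent sample from $p$. The capture time is the first turn on which they share a vertex. We study the unknown gambler, whose distribution is kept from the cop.

The cop learns nothing before capture, so her strategy is a probability distribution on walks. Let $T(G)$ be the infimum of the expected capture times that she can guarantee against every $p$ when the gambler sees her starting vertex, as in \cite{GQST}. Let $T_h(G)\le T(G)$ be the same quantity when her starting vertex may be random and is hidden.

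Komarov and Winkler bounded the expected capture time on every connected graph by about $1.97n$, and Geneson \cite{G} lowered this to about $1.95n$. On the cycle $C_n$, circling in a random direction gives an upper bound of about $c_0n$ \cite{KW}, where
\[
c_0=\frac{e+1}{2(e-1)}=1.08197\ldots.
\]
Both \cite{G} and \cite{GQST} state that Komarov \cite{KT} proved a matching lower bound, and \cite{G} uses it as the best known lower bound for the worst connected graph. (We take the statement from these two papers and have not examined the argument in \cite{KT}.) For the path $P_n$, Geneson \cite{G} gives the range $1.082n$ to $1.313n$.

We show that the stated lower bound for the cycle is false. The cop does better by slowing down during part of her first lap.

\begin{thm}\label{cycle}
For all sufficiently large $n$,
\[
1.07n<T_h(C_n)\le T(C_n)<1.079n.
\]
Moreover $T_h(C_n)/n$ converges, and with a hidden start the cop can come arbitrarily close to the limit without ever reversing direction.
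\end{thm}

The constant $c_0$ turns out to be correct for the path with a hidden start. With a visible start, neither end of the range in \cite{G} is tight.

\begin{thm}\label{path}
We have $T_h(P_n)=(c_0+o(1))n$. For all sufficiently large $n$,
\[
1.13n<T(P_n)<1.144n.
\]
\end{thm}

Sections \ref{alg} and \ref{ana} give the cop's algorithms and the upper bounds. Sections \ref{eva}--\ref{lowp} give the lower bounds, which hold against all cop strategies. Throughout,
\[
q=e^{-1},\qquad \beta=1-q,\qquad \kappa=\frac{2}{1-q^2}=2+\kappa q^2=2.313035\ldots.
\]

\section{Unknown Gambler Pursuit Algorithms}\label{alg}

As in \cite{G}, the cop follows a simple route and stays an extra turn at randomly chosen vertices. Here the pauses are independent, and their probability depends on her position along the route.

\medskip\noindent\textbf{The cycle.} Let $r(D)=\ln\frac{D}{D-1.15}-1$. Define $D(x)$ and $u(x)$ on $[\frac12,1]$ by
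\[
D(1)=1/\beta,\qquad u(x)=-D'(x)=r(D(x)).
\]
For $0\le x<\frac12$, set $u(x)=0$ and $D(x)=D(\frac12)$. We check below that $0\le u<1$. The cop spends her first turn at the starting vertex and then circles forever in a direction chosen by a fair coin. On the first lap only, she pauses with probability $u(x)$ at the vertex that lies $xn$ edges along her route.

\medskip\noindent\textbf{The path.} Label the vertices $y=0,\frac1n,\ldots,\frac{n-1}{n}$. Let $\gamma=\frac{1-q}{1+q}$ and $\lambda(y)=y+q(1-y)$. For this algorithm, set
\[
u(y)=\min(0.865-y,\ 1.145-2y)\ \text{ for } y\le0.55,\qquad u(y)=0\ \text{ for } y>0.55.
\]
The cop draws a turning point $Y$ with density $\gamma/(2q\lambda(y))$ on $(0.55,1)$. This density has total mass $0.332\ldots$, and with the remaining probability $Y=1$.

She starts at the largest label and runs to $0$. Then she walks out to the last vertex with label at most $Y$, pausing at $y$ with probability $u(y)$. Finally she runs back to $0$ and sweeps the whole path back and forth forever. Whenever she turns around, she spends two turns at the turning vertex, one for each direction.

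\section{Analysis}\label{ana}

Once the coin or the turning point is fixed, each algorithm is a sequence of slots $(v_j,\alpha_j)$. Independently for each $j$, the cop spends a turn at $v_j$ with probability $\alpha_j$ and otherwise skips the slot. Only pauses have $\alpha_j<1$. Call such a sequence a \emph{plan}, and define
\[
L_j(v)=\sum_{i<j,\ v_i=v}\alpha_i,\qquad R(v)=\frac1n\sum_j\alpha_je^{-L_j(v)}.
\]

\begin{lem}\label{score}
If the cop follows a random plan, then against every distribution $p$ the expected capture time is at most $n\max_vE(R(v))$.
\end{lem}

\begin{proof}
Fix the plan. The probability that slot $j$ contributes a turn to the capture time is
\[
\alpha_j\prod_{i<j}(1-\alpha_ip_{v_i})\le\alpha_j\exp\Big(-\sum_vp_vL_j(v)\Big)\le\alpha_j\sum_vp_ve^{-L_j(v)},
\]
by convexity. Sum over $j$ and average over the plan.
\end{proof}

In the formulas for $R$ below we replace sums by integrals. This causes a uniform error of $O(1/n)$, which we omit.

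\begin{lem}
$T(C_n)\le1.0789n+O(1)$.
\end{lem}

\begin{proof}
On $[1/\beta,1.687]$ the function $r$ is convex and takes values in $(0,1)$. Its values at $1.582$, $1.635$ and $1.687$ are less than $0.2981$, $0.2153$ and $0.1448$. Since $1/\beta<1.582$, bounding $r$ by two chords gives
\[
\int_{1/\beta}^{1.687}\frac{dD}{r(D)}\ge\frac{0.053}{0.0828}\ln\frac{0.2981}{0.2153}+\frac{0.052}{0.0705}\ln\frac{0.2153}{0.1448}>0.5008.
\]
Thus $D$ is well defined, $0\le u<1$, and $D(0)=D(\frac12)<1.687$.

Consider the vertex at position $x$ along the route. Split the sum defining $R$ at the cop's successive visits to this vertex. We obtain
\begin{align*}
R&=x+\int_0^xu+e^{-1-u(x)}\Big(\int_x^1u+1+q+q^2+\cdots\Big)\\
&=x+D(0)-D(x)+e^{-1-u(x)}D(x).
\end{align*}
For $x<\frac12$ this equals $x+qD(0)$. For $x\ge\frac12$ it equals $x+D(0)-1.15$, which is less than $x+qD(0)$.

The starting vertex has $R=qD(0)<1$. Every other vertex has positions $x$ and $1-x$ in the two directions, and one of these is at least $\frac12$. Hence
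\[
E(R)\le\frac{1+(1+q)D(0)-1.15}{2}<1.0789.\qedhere
\]
\end{proof}

\begin{lem}
$T_h(P_n)\le c_0n+O(1)$ and $T(P_n)\le1.1438n+O(1)$.
\end{lem}

\begin{proof}
If the cop starts at the largest label and simply sweeps, then $R(y)$ equals
\[
R_0(y)=1-y+2yq+2(1-y)q^2+2yq^3+\cdots=1+\kappa q^2-\gamma y.
\]
Starting at a random end gives $E(R)=R_0(\frac12)=c_0$, which proves the first bound.

Now consider the algorithm of Section \ref{alg}. Put $U(y)=\int_0^yu$, so $U(1)=0.28805$, and put
\[
\Pi=E(1-Y)=\frac{\gamma}{2q\beta^2}\big(\lambda(0.55)-1-\ln\lambda(0.55)\big)=0.07899\ldots.
\]
Splitting at the visits to $y$ gives, for $y\le Y$,
\[
R(y)=1-y+q(2y+U(y))+e^{-2-u(y)}\big(2(Y-y)+U(1)-U(y)+q\kappa\lambda(y)\big).
\]
For $y>Y$ it gives $R(y)=R_0(y)+q(2Y+U(1))$.

Suppose that $y>0.55$. Then
\[
E(R(y))=R_0(y)+qU(1)-2q^2\Pi+2qE(\lambda(Y)1_{Y<y}).
\]
The last term is $\gamma(y-0.55)$, so the total is the constant $1.14345\ldots$.

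Suppose that $y\le0.55$. Then $E(R(y))$ equals
\[
Q(y)=1-y+q(2y+U(y))+e^{-2-u(y)}Z(y),
\]
where $Z(y)=\kappa-2\Pi+U(1)-(1+\gamma)y-U(y)$. We have $u'=-k$, with $k=1$ on $[0,0.28]$ and $k=2$ on $[0.28,0.55]$. On each interval,
\begin{align*}
Q'&=-1+q(2+u)+e^{-2-u}(kZ-1-\gamma-u),\\
Q''&=ke^{-2-u}(kZ-1-2\gamma-2u-e^{1+u}).
\end{align*}
Since $Z$ decreases, $Z(0)<2.45$ and $Z(0.28)<1.84$, we have $kZ<1+e$. So $Q$ is concave on each interval and lies below its tangents there. Finally,
\[
Q(0.14)<1.1434,\quad |Q'(0.14)|<0.002,\quad Q(0.4)<1.1429,\quad |Q'(0.4)|<0.005.
\]
Thus $Q<1.1438$ on both intervals, and Lemma \ref{score} applies.
\end{proof}

\section{Unknown Gambler Evasion Strategy}\label{eva}

Let $m$ be large and $n\ge m^2$. Cut the path or cycle into $m$ \emph{segments}, each with $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ consecutive vertices. The gambler picks a segment $B$ with probability $f_B/m$ and plays the uniform distribution on $B$. The weights $f_B$ have mean $1$ and are specified later. As far as we know, the idea of playing uniformly on a random short interval is due to Komarov and Winkler \cite{KT,KW}. It leads to a search problem with exponential detection, as in classical search theory \cite{St}, but with a minimum effort for each look.

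View the segments as the edges of a path or cycle with $m$ edges. A \emph{tour} is an infinite walk on this graph whose $j$th step crosses a segment $B_j$ and has a real \emph{duration} $\ell_j\ge1$. The \emph{load} $L_j(B)$ is the total duration of the steps before the $j$th that cross $B$. Define
\[
K(B)=\frac1m\sum_j\ell_je^{-L_j(B)},\qquad K=\frac1m\sum_Bf_BK(B).
\]
We call $K$ the \emph{cost} of the tour.

\begin{lem}\label{tour}
There are numbers $\epsilon_m\to0$ with the following property. For every walk of the cop there is a tour, whose starting point depends only on her starting vertex, such that for every segment $B$ the expected capture time against the uniform distribution on $B$ is at least $((1-\epsilon_m)K(B)-\epsilon_m)n$.
\end{lem}

\begin{proof}
Let $k=\lfloor n/m\rfloor-1$, and cut the walk into windows of $\tau=k\lceil\sqrt m\rceil$ turns. For the cycle, unroll the walk onto a line. In each window, mark the segments where the cop begins and ends, and the leftmost and rightmost segments that she meets.

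Replace the window by a route with three legs. The route begins at the left end of her initial segment. It visits the outer ends of the two extreme segments, in the order in which she first meets those segments. It finishes at the left end of her final segment. The routes for consecutive windows join up.

Suppose that the route crosses $B$ exactly $c_B\le3$ times, and that the cop spends $a_B$ turns of the window in $B$. If $a_B>0$ then $c_B>0$. So we can give the crossings of $B$ durations of at least $1$ with total $\max(c_B,a_B/k)$. If $B$ is unmarked, then the cop passes completely through $B$ at least $c_B$ times, so this total is $a_B/k$. Hence the route has duration at most $\tau/k+12$.

Let $\Lambda_i$ be the load of $B$ after $i$ routes. Since $1-1/|B|\ge e^{-1/k}$, the gambler survives $i$ windows with probability at least $e^{-\Lambda_i}$. His expected capture time is therefore at least $\tau\sum_{i\ge1}e^{-\Lambda_i}$. On the other hand, $mK(B)\le(\tau/k+12)\sum_{i\ge0}e^{-\Lambda_i}$. So the expected capture time is at least
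\[
\frac{km}{1+12k/\tau}K(B)-\tau.
\]
As $(1-2/m)n\le km\le n$, the lemma holds with $\epsilon_m=O(m^{-1/2})$.
\end{proof}

It remains to bound the cost of an arbitrary tour. All our weights are positive, so we may assume that every load tends to infinity, since otherwise $K=\infty$.

\section{Analysis of Evasion on the Cycle}\label{lowc}

In this section $f_B=1$ for all $B$, so the gambler does not need to see the cop's start.

\begin{lem}\label{c107}
Every tour has cost greater than $1.0703$.
\end{lem}

\begin{proof}
If step $j$ has duration $\ell$ and crosses a segment of load $L$, put
\[
\Delta_j=e^{-L}(1-e^{-\ell}),\qquad \rho_j=\Delta_j/\ell=\beta e^{-s_j}.
\]
Here $s_j=L+\sigma(\ell)$, where $\sigma(\ell)=\ln\frac{\beta\ell}{1-e^{-\ell}}\ge0$. Let $N(\rho)=\frac1m\sum_{\rho_j\ge\rho}\ell_j$. Since $\sum_Be^{-L_j(B)}=\sum_{i\ge j}\Delta_i$, we have
\begin{equation}\label{smith}
K=\frac1{m^2}\sum_{i\ge j}\ell_i\ell_j\rho_i\ge\frac1{2m^2}\sum_{i,j}\ell_i\ell_j\min(\rho_i,\rho_j)=\frac12\int_0^\beta N^2\,d\rho.
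\end{equation}
This is the comparison behind Smith's scheduling rule \cite{Sm}.

Let $\mu=1/(e^{0.6}-0.6)=0.81825\ldots$. Define $F$ by $F(0)=0$ and
\[
F'(s)=\mu\max(1,e^{s-0.4})\ \text{ for } s<1,\qquad F'(s)=1\ \text{ for } s>1.
\]
Then $F(s)\ge\mu s$ always, and $F(s)=s$ for $s\ge1$. Every load is either $0$ or at least $1$, so $F(s_j)\ge L+\mu\sigma(\ell)$.

Next let $\psi(\ell)=\ell/(e^\ell-1)$. Then
\[
\frac{-\psi'(\ell)}{\sigma'(\ell)}=\frac{\ell(\ell e^\ell-e^\ell+1)}{(e^\ell-1)(e^\ell-1-\ell)}=\frac{\sum_{i\ge3}i(i-2)\ell^i/i!}{\sum_{i\ge3}(2^i-i-2)\ell^i/i!}.
\]
The coefficients are positive and their ratios $i(i-2)/(2^i-i-2)$ decrease, so the quotient decreases in $\ell$ \cite{BK}. At $\ell=1$ it equals $0.8102\ldots<\mu$. Hence $\mu\sigma(\ell)\ge\psi(1)-\psi(\ell)$ for $\ell\ge1$, and
\[
\Delta_jF(s_j)\ge e^{-L}(L+\psi(1))-e^{-L-\ell}(L+\ell+\psi(1)).
\]
Over the steps on one segment, the right side telescopes to $\psi(1)=q/\beta$, while the $\Delta_j$ sum to $1$.

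Put $H=1/\beta+F$ and $\Psi(\rho)=\rho H(\ln(\beta/\rho))$. Then $\Psi'=H-H'>0$, and we have just shown that
\[
\int_0^\beta N\Psi'\,d\rho=\frac1m\sum_j\Delta_jH(s_j)\ge\frac{1+q}{\beta}.
\]
Integration by parts gives
\begin{align*}
\int_0^\beta(\Psi')^2\,d\rho&=\beta H(0)^2+\beta\int_0^\infty e^{-s}H'(s)^2\,ds\\
&=\frac1\beta+\beta\big(q+\mu^2(1+e^{0.2}-2e^{-0.4})\big).
\end{align*}
Substituting these into \eqref{smith}, using $N^2/2\ge N\Psi'-(\Psi')^2/2$, yields $K\ge1.07031\ldots$.
\end{proof}

Let $c_*$ be the infimum of the cost over all $m\ge3$ and all tours of the cycle that only move clockwise.

\begin{lem}\label{clock}
Every tour of the cycle has cost at least $c_*-1/m$.
\end{lem}

\begin{proof}
Split the steps into parts with durations in $[1,2]$, and treat the parts as separate steps. The result need not be a walk, but its cost is defined by the same formula and is no larger.

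List the successive loads of all segments, including the $m$ initial zeros, in order as $z_0\le z_1\le\cdots$. Two of $z_j,\ldots,z_{j+m}$ belong to the same segment, and every segment has a load in $(z_j,z_j+2]$. Thus $1\le z_{j+m}-z_j\le2$. Consider the clockwise tour with durations $z_{j+m}-z_j$ for $j\ge0$. Its loads after $j$ steps are $z_j,\ldots,z_{j+m-1}$.

For each of the two sequences of steps, join the successive points
\[
(t,S)=\Big(\frac1m\sum_BL_j(B),\ \frac1m\sum_Be^{-L_j(B)}\Big)
\]
by line segments. The cost is the left Riemann sum of this decreasing curve. The clockwise curve is convex, because its slopes are the averages of $-e^{-z}$ over the intervals $[z_j,z_{j+m}]$.

For each $\rho>0$, the convex function $e^{-z}+\rho z$ takes its $m$ smallest values on the list at $m$ consecutive terms. So the minimum of $S+\rho t$ on the clockwise curve is at most its value anywhere on the original curve. By convexity, the original curve lies on or above the clockwise curve.

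Steps of the clockwise curve have width at most $2/m$, and its total drop is $1$. Its left Riemann sum therefore exceeds the area under it by at most $1/m$, which proves the lemma.
\end{proof}

Lemmas \ref{tour} and \ref{clock} give $\liminf T_h(C_n)/n\ge c_*$. Conversely, fix a clockwise tour of cost $K$, and turn it into a plan as follows. In a step of duration $\ell$, each vertex of the segment gets one visit, followed by pauses whose probabilities sum to $\ell-1$. Then $nR(v)\le m\lceil n/m\rceil K(B)$ for $v\in B$. After a uniformly random rotation of the plan, $E(R(v))\le K+o(1)$ for every $v$. By Lemma \ref{score}, $T_h(C_n)/n\to c_*$. Since $c_*\ge1.0703$ by Lemma \ref{c107}, Theorem \ref{cycle} is proved.

\section{Analysis of Evasion on the Path}\label{lowp}

On the path we split the cost among pairs of segments. Call $f_Be^{-L_j(B)}$ the \emph{current weight} of $B$. Given $B\ne B'$, keep only the steps that cross $B$ or $B'$, and group them into maximal \emph{runs} on the same segment. Charge each run its duration times the current weight of the other segment, and let $J(B,B')$ be the total charge. Then
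\begin{equation}\label{pairs}
K\ge\frac1{m^2}\sum_{\{B,B'\}}J(B,B').
\end{equation}
Every run after the first has duration at least $2$, since the tour must cross its segment and then cross back. The same holds for the first run if the tour starts between $B$ and $B'$.

Let $\theta=\ln\kappa=0.838560\ldots$, $M=\theta+\kappa=3.151595\ldots$ and $A=1-q^2$. Define the continuous functions
\[
\omega(r)=\begin{cases}2+q^2e^r(M+1-r),&r\le\theta,\\ \kappa(1+q^2e^r),&\theta\le r\le2-\theta,\\ r+M-1,&r\ge2-\theta,\end{cases}\qquad \Gamma(r)=r+e^{-r}\omega(r).
\]
Then $\Gamma(\theta)=M-1$. Put $\phi(z)=\Gamma(\theta+z)-\Gamma(\theta)$ and $z_1=2-2\theta$. Differentiation gives
\begin{equation}\label{phi}
\phi'(z)=\begin{cases}A(1-e^{-z}),&z\le0,\\ 1-e^{-z}\big(1+\max(z-z_1,0)/\kappa\big),&z\ge0.\end{cases}
\end{equation}
In particular, $\Gamma$ decreases up to $\theta$ and increases afterward.

\begin{lem}\label{two}
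Suppose that a run begins on a segment of current weight $a$, while the other segment has current weight $b$. If this run and all later runs have duration at least $2$, then their total charge is at least $W(a,b)=b\,\omega(\ln(a/b))$.
\end{lem}

\begin{proof}
In each of the three ranges of $r$, substitution shows that $\omega(r)=r+\Gamma(\max(\theta,2-r))$. So for $r=\ln(a/b)$ and $\ell\ge2$,
\[
\ell b+W(b,ae^{-\ell})=b\big(r+\Gamma(\ell-r)\big)\ge W(a,b).
\]
Sum this over the runs. The remainder tends to $0$, because $W(a,b)=O(a+b)$ and the current weights tend to $0$.
\end{proof}

This settles the hidden start. Take all $f_B=1$. A pair whose first run has duration $\ell\ge1$ satisfies
\[
J\ge\ell+W(1,e^{-\ell})=\Gamma(\ell)\ge\Gamma(1)=2c_0.
\]
By \eqref{pairs} and Lemma \ref{tour}, $T_h(P_n)\ge(c_0-o(1))n$.

Now suppose that the gambler sees the start. He favors distant segments, using the density $f(x)=2e^{2x}/(e^2-1)$ on $[0,1]$. If one side of the tour's starting point has $m'$ segments, number them outward and give the $i$th the weight
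\[
f_i=m'\int_{(i-1)/m'}^{i/m'}f(x)\,dx.
\]
Do the same for the $m''=m-m'$ segments on the other side. Each nonempty side has mean weight $1$, and any two weights have ratio at most $e^2$.

\begin{lem}\label{cross}
The pairs on opposite sides of the start have total charge at least $2.29m'm''$.
\end{lem}

\begin{proof}
We have $\omega(r)\ge2+0.29e^r$ for $r\le2$. Indeed $\omega(r)\ge2+\kappa q^2e^r$ for $r\le2-\theta$, and on $[2-\theta,2]$ the function $\omega(r)-2-0.29e^r$ is concave and positive at both ends.

Let $B$ be on the left and $B'$ on the right. Put $\xi=1$ if $B$ is crossed first, and $\xi=-1$ otherwise. Since $W(a,b)\ge2b+0.29a$ for the initial weights, Lemma \ref{two} gives
\[
J(B,B')\ge1.145(f_B+f_{B'})+0.855\,\xi(f_{B'}-1)-0.855\,\xi(f_B-1).
\]
For fixed $B$, both $\xi$ and $f_{B'}$ are nondecreasing as $B'$ moves outward. Chebyshev's sum inequality gives $\sum_{B'}\xi(f_{B'}-1)\ge0$. Symmetrically, the last term has a nonnegative sum over $B$.
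\end{proof}

For pairs on the same side we keep track of the second run, because the cop cannot make it optimal for all pairs at once. Let
\[
\chi(z)=e^{-z}-1+z,\qquad \zeta(\delta)=\min(0.65+\delta,1).
\]

\begin{lem}\label{same}
Consider two segments on the same side, where the nearer has weight $a$ and the farther has weight $b=ae^\delta$, with $\delta\ge0$. If the second run has duration $1+\theta+w$, then
\[
J\ge b+qa\Big(M+\delta+A\chi\big(\min(w-\delta,\zeta(\delta))\big)\Big).
\]
\end{lem}

\begin{proof}
First we show that $\phi(z)\ge A\chi(z)$ for $z\le1$. By \eqref{phi}, equality holds for $z\le0$. On $(0,1]$ the derivative of $\phi-A\chi$ has the sign of $q^2(e^z-1)-\max(z-z_1,0)/\kappa$. This is positive up to $z_1$, convex afterward, and negative at $1$. So $\phi-A\chi$ rises and then falls, and it suffices to note that $\phi(1)>0.321>A\chi(1)$.

Let the first run have duration $1+t$, and write $z=w-\delta$, $\zeta=\zeta(\delta)$ and $z'=\min(z,\zeta)$. Charging the first two runs directly and applying Lemma \ref{two} to the rest gives $J\ge b+qa(M+\delta+X)$, where
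\[
X=e^{1+\delta}t+e^{-t}\big(M+\delta+t+\phi(z-t)\big)-M-\delta.
\]
We must show that $X\ge A\chi(z')$.

If $z$ and $t$ both exceed $\zeta$, use $X\ge et+e^{-t}(M+t)-M$. The right side increases with $t$ and exceeds $0.59>\chi(1)$ at $t=0.65$.

Otherwise $\phi(z-t)\ge\phi(z'-t)\ge A\chi(z'-t)$, so
\[
X-A\chi(z')\ge e^{1+\delta}t+q^2te^{-t}-(1-e^{-t})(M+\delta+Az'-A).
\]
We have $t\ge1-e^{-t}$ and $t+te^{-t}\ge2(1-e^{-t})$, so the first two terms sum to at least $(e^{1+\delta}+q^2)(1-e^{-t})$. The result follows because
\[
e^{1+\delta}+1-M-\delta\ge0.566+(e-1)\delta\ge A(0.65+\delta)\ge Az'.\qedhere
\]
\end{proof}

Define
\[
g(\delta)=\begin{cases}\delta^2/8+\delta^3/24+\delta^4/120,&0\le\delta\le1.25,\\ 0.896-0.48\delta,&1.25<\delta\le1.5,\\ 0,&\delta>1.5.\end{cases}
\]
Direct integration gives $\int_0^\infty g=0.170897\ldots$ and $\int_0^\infty e^{-\delta}g=0.059389\ldots$.

\begin{lem}\label{joint}
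Let $0\le c\le d$. If $w(\delta)$ is constant on $(0,c]$ and at least $2.16$ on $(c,d]$, then
\[
\int_0^de^{-\delta}\chi\big(\min(w(\delta)-\delta,\zeta(\delta))\big)\,d\delta\ge\int_0^de^{-\delta}g(\delta)\,d\delta.
\]
\end{lem}

\begin{proof}
We may assume that $d\le1.5$. On $(c,d]$ the inequality holds pointwise. For $\delta\le0.35$, use $\chi(0.65)>0.172>g(\delta)$. For $0.35\le\delta\le1.25$, use $\chi(0.91)>0.31>g(\delta)$. For $\delta>1.25$, the tangent to $\chi$ at $0.66$ gives $\chi(2.16-\delta)\ge g(\delta)$.

It remains to show, for every constant $w$, that
\[
I(w):=\int_0^ce^{-\delta}\chi\big(\min(w-\delta,0.65)\big)\,d\delta\ge\int_0^ce^{-\delta}g(\delta)\,d\delta.
\]
Let $I_0(c)=\min_w\int_0^ce^{-\delta}\chi(w-\delta)\,d\delta$. The minimum is attained where $e^{-w}=(1-e^{-c})/c$, so
\[
e^cI_0'(c)=\frac{e^c-1}{c}-1-\ln\frac{e^c-1}{c}\ge\frac{c^2}8+\frac{c^3}{24}+\frac{c^4}{120}\ge g(c).
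\]
Here we used $\ln\frac{e^c-1}{c}\le\frac c2+\frac{c^2}{24}$, which follows from $\frac{\sinh x}{x}\le e^{x^2/6}$. This proves the claim for $w\le0.65$, where $I(w)\ge I_0(c)$.

For $0.65\le w\le c$, substituting $z=w-\delta$ and differentiating gives
\[
I'(w)=\chi(0.65)-e^{-c}\chi(w-c)-I(w)>0.062-I(w),
\]
since $e^{-c}\chi(w-c)\le e^{-0.65}-e^{-c}(c+0.35)<0.11$. Thus $I(w)\ge\min(I(0.65),0.062)$ on this range, which suffices because $\int_0^\infty e^{-\delta}g<0.06$. For $w\ge\max(c,0.65)$, the integrand of $I$ is nondecreasing in $w$.
\end{proof}

We now sum over a side with $m'$ segments. For $i<j$, let $1+\theta+w_{ij}$ be the duration of the second run for segments $i$ and $j$. This is the duration spent on segment $j$ from its first crossing until the next crossing of segment $i$.

For fixed $j$, the number $w_{ij}$ is nondecreasing as $i$ decreases. If $w_{ij}>w_{j-1,j}$, then this run contains at least two complete runs on segment $j$ for the pair $\{j-1,j\}$. Its duration is then at least $4$, so $w_{ij}\ge3-\theta>2.16$.

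The pair $\{i,j\}$ has $\delta=2(j-i)/m'$. Hence Lemma \ref{joint} applies to the step function equal to $w_{ij}$ on $(2(j-i-1)/m',2(j-i)/m']$. The expression $e^{-\delta}\chi(\min(w-\delta,\zeta(\delta)))$ is Lipschitz in $\delta\in[0,2]$, uniformly for $w\ge0$. So replacing the sum over $i$ by an integral costs $O(1)$ for each $j$. By Lemmas \ref{same} and \ref{joint}, the pairs on this side have total charge at least $V(m')^2-O(m')$, where
\begin{align*}
V&=\iint_{0<x<y<1}\Big(f(y)+qf(x)\big(M+2(y-x)+Ag(2y-2x)\big)\Big)\,dx\,dy\\
&=\frac{\kappa-1+qM(3-\kappa)+q(5-2\kappa)}{2}+\frac{q^3}{2}\int_0^{2}(e^{2-\delta}-1)g(\delta)\,d\delta\\
&>1.12353+0.00666>1.1301.
\end{align*}
Adding both sides and Lemma \ref{cross} in \eqref{pairs} gives
\[
m^2K\ge V(m')^2+V(m'')^2+2.29m'm''-O(m)\ge1.1301m^2-O(m).
\]
By Lemma \ref{tour}, $T(P_n)\ge(1.1301-o(1))n$. This completes the proof of Theorem \ref{path}.

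\section{Comments}

There is a simple reason why circling at full speed is not optimal. Suppose that the gambler uses a uniformly random segment of the cycle. After one unsuccessful lap, all segments are again about equally likely. A short wait then catches him at a rate of about $1/n$ per turn, while resuming the circuit costs about $1.082n$ turns per capture. So a short wait pays.

The constant $1.15$ and the constants in the path algorithm were chosen to make the largest value of $E(R(v))$ small. We have not determined the exact value of $c_*$, and we have not shown that $T(C_n)/n$ or $T(P_n)/n$ converges. Our bounds do show that, for large $n$, seeing the cop's start is worth more than $0.048n$ turns to the gambler on the path and less than $0.009n$ turns on the cycle. We do not know whether it is worth a linear number of turns on the cycle.

Adding edges can only help the cop. So for large $n$, the upper bound $1.079n$ holds for every Hamiltonian graph, and $1.144n$ holds for every graph with a Hamiltonian path. The general lower bound of $1.082n$ stated in \cite{G} remains true, with the path in place of the cycle as the example.

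\end{document}
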